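# Proximal Orthogonal Subspace Systems for Quantum Interior Point Methods over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of an inexact-feasible quantum interior point method grows with the condition number of its Newton systems. With Nesterov–Todd scaling, this number is $\Omega(1/\epsilon)$ at accuracy $\epsilon$ whenever the optimal solution is not unique. This article gives a proximal variant for strictly feasible symmetric conic problems of rank $r$, started on the central path. It keeps exact feasibility and the $\mathcal O(\sqrt r\log(1/\epsilon))$ iteration bound, with $\mathcal O(\log\log(r/\epsilon))$ linear systems per iteration. Their condition numbers are bounded in terms of the Euclidean speed of nearby central paths. If a strictly complementary solution exists, they admit a bound independent of $\epsilon$, with no nondegeneracy assumption. Otherwise they are $\mathcal O(\epsilon^{q/2-1})$ for an instance-dependent $q\in(0,1/2]$, and the method's regularization parameter must tend to zero. Classical arithmetic is assumed exact.

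**Keywords** Interior point method · Symmetric conic optimization · Quantum linear systems algorithm · Condition number · Proximal point method · Strict complementarity

**MSC Codes** 90C51, 90C25, 68Q12

## Introduction

This article concerns the linear systems that a quantum interior point method (QIPM) solves in symmetric conic optimization (SCO). Let $\mathcal J$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with cone of squares $\mathcal K$. Given a surjective linear map $A:\mathcal J\to\mathbb R^m$, $b\in\mathbb R^m$ and $c\in\mathcal J$, consider

$$\min_x\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\tag{P}$$

$$\max_{y,s}\{b^\top y: A^\top y+s=c,\ s\in\mathcal K\}.\tag{D}$$

Linear (LO), second-order conic (SOCO) and semidefinite optimization (SDO) are special cases. Both problems are assumed strictly feasible, so the central path $(x(\mu),s(\mu))$ exists. One of its points, at $\mu=\mu_0$, is assumed given. An optimal pair is *strictly complementary* if $x+s\in\operatorname{int}\mathcal K$.

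Kerenidis and Prakash [11] proposed computing Newton steps with a quantum linear systems algorithm. Augustino et al. [3] kept such steps exactly feasible by writing $\Delta x=B\Delta u$ and $\Delta s=-A^\top\Delta y$, where the columns of $B$ form a basis of the nullspace of $A$. The Newton equations then become the *orthogonal subspace system* (OSS). Augustino and Terlaky [4] extended this approach to symmetric cones. They state a cost of $\widetilde{\mathcal O}(\sqrt r\,n\kappa)$ accesses to a quantum random access memory (QRAM), where $\kappa$ bounds the condition numbers of the OSS.

On a problem with several optimal solutions, the OSS has singular values of order $\mu$, caused by directions parallel to the optimal set. Moving in these directions does not reduce the duality gap, and the OSS allows them to be ignored without losing feasibility. This suggests a question.

> Can an inexact-feasible method pay only for the distance it has to move, instead of for the smallest singular value of its Newton system?

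It can. The method below mixes the two coefficient operators of the OSS with a weight $\rho\in(0,1]$. All its linear systems have condition number at most $\kappa_0/\rho$, where $\kappa_0$ is the condition number of the fixed matrix $[\,B\ \ {-A^\top}]$. Its iteration bound does not depend on $\rho$. The main results say how large $\rho$ can be, once $b$ and $c$ are normalized as in (5).

1. On every instance, $1/\rho=\mathcal O\big(1+r^{-1/4}\chi\sqrt{\log(1/\epsilon)}\big)$ suffices, with an absolute constant. Here $\chi$ bounds the Euclidean speed of nearby central paths up to the stopping point (Theorem 1).
2. If a strictly complementary solution exists, one value of $\rho$ works for all $\epsilon$. Its reciprocal is polynomial in $r$, the inverse complementarity margin and the inverse of a subspace angle (Theorem 3(a)).
3. Otherwise there is an instance-dependent $q\in(0,1/2]$ such that $1/\rho=\mathcal O(\epsilon^{q/2-1})$ suffices, and this method needs $1/\rho=\Omega(\epsilon^{q-1})$ (Theorem 3(b)).

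Bounded conditioning is classical when strict complementarity is accompanied by nondegeneracy [1]. Chiu and Zhang [6] obtain well-conditioned systems for low-rank SDO under further regularity assumptions. For QIPMs, the usual remedy is outer iterative refinement [14]. On that basis, bounds involving only the conditioning of the initial data have been stated for LO [15] and SOCO [2]. However, the refining problems of [14] are shifted and rescaled copies of the original problem. Proposition 1 shows that these operations alone cannot keep the Nesterov–Todd OSS well conditioned.

The construction uses the proximal point method [19], in the coordinates of Spingarn's partial inverse [20]. Proximal regularization of interior point methods is well established. In [8, 18] the regularization decreases with $\mu$, while [7] keeps it fixed for linear and quadratic problems. Among first-order methods, Ding and Yang [9] obtain global linear convergence for SDO whenever a strictly complementary solution exists. The contribution here is to show how much regularization is compatible with exact feasibility and the short-step iteration bound, on every symmetric cone and with or without strict complementarity.

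Section "Preliminaries" fixes notation. Section "The Central Path and the Orthogonal Subspace System" introduces the proximal system, and section "Technical Results" studies perturbed central paths. The algorithm and main theorems are in section "A Proximal QIPM for Optimization over Symmetric Cones."

## Preliminaries

### Notation

The inner product is $\langle x,s\rangle=\operatorname{tr}(x\circ s)$, with norm $\|\cdot\|$. The largest absolute eigenvalue of $x$ is $\|x\|_2$, the identity element is $e$, and $x\preceq x'$ means $x'-x\in\mathcal K$. The notation $\widetilde{\mathcal O}$ hides factors polylogarithmic in dimensions, condition numbers and inverse tolerances. Throughout,

$$\beta=\frac1{100},\qquad\theta=\frac1{10\sqrt r},\qquad\sigma=1-\theta,\qquad\mu_k=\sigma^k\mu_0 .$$

### Euclidean Jordan Algebras

The following facts are in [10]. Let $L(x)u=x\circ u$ and $Q_x=2L(x)^2-L(x^2)$. On the Peirce space $\mathcal J_{ij}$ of a Jordan frame of $x$, these operators act as $(x_i+x_j)/2$ and $x_ix_j$, where the $x_i$ are the eigenvalues of $x$. For $p,x\succ0$, the map $Q_p$ is an automorphism of $\mathcal K$, and

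$$Q_{Q_px}=Q_pQ_xQ_p,\qquad (Q_px)^{-1}=Q_p^{-1}x^{-1}.$$

The derivative of $x\mapsto x^{-1}$ is $-Q_x^{-1}$. If $u\in\mathcal K$, then $u\preceq\langle u,x^{-1}\rangle x$, because $\langle u,x^{-1}\rangle$ is the trace of $Q_{x^{-1/2}}u\in\mathcal K$.

For an idempotent $f$, let $\mathcal J(f)=\{u:f\circ u=u\}$. The orthogonal projector onto $\mathcal J(f)$ is $Q_f$, and it maps $\mathcal K$ into $\mathcal K$. The operator $L(e-f)$ has kernel $\mathcal J(f)$, and its other eigenvalues lie in $\{1/2,1\}$. Hence, for $u\in\mathcal K$,

$$\operatorname{dist}(u,\mathcal J(f))^2\le2\langle u^2,e-f\rangle\le2\|u\|_2\langle u,e-f\rangle.\tag{1}$$

Centrality is measured, for $X\succ0$, by

$$\delta(X,S;\mu)=\|Q_{X^{1/2}}S/\mu-e\|.$$

Since $\delta^2=\langle S,Q_XS\rangle/\mu^2-2\langle X,S\rangle/\mu+r$, this measure is invariant under $(X,S)\mapsto(Q_pX,Q_p^{-1}S)$. Moreover,

$$(1-\delta)\mu X^{-1}\preceq S.\tag{2}$$

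A pair is *$\mu$-central* if $X\succ0$ and $S=\mu X^{-1}$. It need not satisfy the linear constraints.

### Solving Linear Systems with a Quantum Computer

The quantum computer is used only to return classical approximate solutions of $n\times n$ linear systems. For condition number $\kappa$, the solver quoted in [4, Theorem 5] does this with $\widetilde{\mathcal O}(n\kappa)$ QRAM accesses. The more conservative accounting of [2, Proposition 3 and Corollary 1], which includes the block-encoding normalization, gives $\widetilde{\mathcal O}(n^{3/2}\kappa^2)$. Both depend polylogarithmically on the precision. These costs are used only in Corollary 1.

## The Central Path and the Orthogonal Subspace System

### Coordinates for Primal-Dual Pairs

Let $P$ be the orthogonal projector onto $\mathcal L=\operatorname{Null}(A)$, and let $P^\perp=I-P$. Put $\hat x=P^\perp x(\mu_0)$ and $\hat s=Ps(\mu_0)$. Every pair in $\mathcal J\times\mathcal J$ can be written uniquely as

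$$X=\hat x+Pz+P^\perp g,\qquad S=\hat s+P^\perp z+Pg.$$

This change of coordinates is an affine isometry, and $z=PX+P^\perp S$. The linear constraints hold exactly when $g=0$. *The pair of $z$* means the pair with coordinates $(z,0)$.

Any two pairs satisfy

$$\langle X-X',S-S'\rangle=\langle z-z',g-g'\rangle.\tag{3}$$

If both are $\mu$-central and $t_1,\dots,t_r$ are the eigenvalues of $Q_{X'^{-1/2}}X$, expanding the left side gives

$$\langle z-z',g-g'\rangle=-\mu\sum_i\frac{(t_i-1)^2}{t_i}\le0.\tag{4}$$

The sum is the divergence used by Permenter [17].

For $\mu\le\mu_0$, (3) gives $\langle x(\mu),s(\mu_0)\rangle+\langle x(\mu_0),s(\mu)\rangle\le2r\mu_0$. Thus $x(\mu)\preceq2r\,x(\mu_0)$ and $s(\mu)\preceq2r\,s(\mu_0)$. After dividing $b$ and $c$ by a known number, it may be assumed that

$$\|x(\mu)\|_2\le1,\qquad\|s(\mu)\|_2\le1\qquad(0<\mu\le\mu_0).\tag{5}$$

All quantities below, including $\epsilon$, refer to this normalized problem. In particular $\mu_0\le1$, and $x(\mu),s(\mu)\succeq\mu e$.

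### The Optimal Set

A semialgebraic function on $(0,\mu_0]$ is piecewise monotone. If it is positive, it is asymptotic to a positive multiple of a rational power of $\mu$ as $\mu\to0$ [5]. The central path is bounded and semialgebraic, so it has finite length and converges to an optimal pair $(x^*,s^*)$, with coordinate $z^*$.

By (3), every feasible pair $(x,s)$ and every optimal pair $(x',s')$ satisfy

$$\langle x,s'\rangle+\langle x',s\rangle=\langle x,s\rangle.\tag{6}$$

In particular, $x'\preceq r\,x(\mu)$ and $s'\preceq r\,s(\mu)$.

Let $e_x$ and $e_s$ be the idempotents supporting $x^*$ and $s^*$, and put $\mathcal J_x=\mathcal J(e_x)$ and $\mathcal J_s=\mathcal J(e_s)$. Then $\mathcal J_x\circ\mathcal J_s=0$. Letting $\mu\to0$ and using (1) shows that all optimal pairs lie in $\mathcal J_x\times\mathcal J_s$. Thus a strictly complementary solution exists exactly when $e_x+e_s=e$.

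Define

$$\mathcal T=(\mathcal L\cap\mathcal J_x)\oplus(\mathcal L^\perp\cap\mathcal J_s),$$

and let $\Pi$ be the orthogonal projector onto $\mathcal T$. Two parameters describe the geometry.

- The *margin* $\varsigma\in(0,1]$ is the smallest nonzero eigenvalue of $x^*+s^*$. The pair of $z^*+w$ is optimal whenever $w\in\mathcal T$ and $\|w\|\le\varsigma$. Hence $z^*+\mathcal T$ is the affine hull of the optimal set.
- The *angle* $\tau$ is the largest number in $(0,1]$ such that, for all $v\in\mathcal J$,

$$\tau^2\operatorname{dist}(v,\mathcal T)^2\le\operatorname{dist}(Pv,\mathcal J_x)^2+\operatorname{dist}(P^\perp v,\mathcal J_s)^2.\tag{7}$$

Such a $\tau$ exists because the right side is a positive semidefinite quadratic form with kernel $\mathcal T$.

### Conditioning of the Nesterov–Todd System

Write $W=[\,B\ \ {-A^\top}]$, scaled to have norm one, and $\kappa_0=\kappa(W)$. At an interior feasible pair, the Nesterov–Todd scaling $p$ satisfies $Q_px=Q_p^{-1}s=:\tilde x$. The OSS matrix of [4] is $M_{NT}W$, where

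$$M_{NT}v=\tilde x\circ(Q_pPv+Q_p^{-1}P^\perp v).$$

**Proposition 1** *Let $(x,s)$ be feasible, with $\mu=\langle x,s\rangle/r>0$ and $\delta(x,s;\mu)\le1/2$. If $z'$ and $z''$ are coordinates of optimal pairs, then*

$$\kappa(M_{NT}W)\ge\frac{\|\hat x+\hat s\|\,\|z'-z''\|}{4r^{3/2}\kappa_0\,\mu}.$$

*This is $\Omega(1/\mu)$ whenever the optimal pair is not unique.*

***Proof*** By invariance, $\|\tilde x^2/\mu-e\|\le1/2$. The eigenvalues of $\tilde x$ therefore differ by a factor of at most $\sqrt3$. For an optimal pair $(x',s')$, the element $k'=Q_px'+Q_p^{-1}s'$ lies in $\mathcal K$, and $\langle\tilde x,k'\rangle=r\mu$ by (6). Hence

$$\|\tilde x\circ k'\|\le\|\tilde x\|_2\operatorname{tr}k'\le\sqrt3\,r\mu.$$

Subtracting the expressions for the two optimal pairs gives $\|M_{NT}(z'-z'')\|\le4r\mu$.

On the other hand, $\langle e,M_{NT}v\rangle=\langle\hat x+\hat s,v\rangle$ for all $v$, so $\|M_{NT}\|\ge\|\hat x+\hat s\|/\sqrt r$. Multiplication by $W$ changes a condition number by a factor of at most $\kappa_0$. Finally, $\hat x+\hat s\ne0$, because $\langle\hat x+\hat s,z\rangle=\langle x,s\rangle>0$ for the coordinate $z$ of $(x,s)$. □

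The bound is unchanged if $b$, $c$, $x$ and $s$ are multiplied by a common positive scalar, or if an element of the range of $A^\top$ is added to $c$. These are the operations that produce the refining problems of [14].

### The Proximal System

For $\rho\in[0,1]$, put

$$U=P+\rho P^\perp,\qquad V=P^\perp+\rho P.$$

The *$\rho$-plane* through $(X,S)$ is the set of pairs $(X+Uv,S+Vv)$ with $v\in\mathcal J$. In coordinates, its directions are $(v,\rho v)$. Note that $\langle Uv,Vv\rangle=\rho\|v\|^2$.

A Newton step for the equation $S=\mu X^{-1}$ within this plane solves

$$\mu Q_X^{-1}Uv+Vv=\mu X^{-1}-S.\tag{8}$$

Let $\mathcal F=Q_X(\mu I+Q_X)^{-1}$ and $\mathcal E=I-\mathcal F$. These operators do not involve $A$, and they are diagonal in the Peirce decomposition of $X$. Multiplying (8) by $\mathcal F$ and writing $v=B\Delta u-A^\top\Delta y$ gives the *proximal OSS*

$$\big[\,(\mathcal E+\rho\mathcal F)B\quad-(\mathcal F+\rho\mathcal E)A^\top\big]\begin{pmatrix}\Delta u\\ \Delta y\end{pmatrix}=\mathcal F(\mu X^{-1}-S).\tag{9}$$

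No projector needs to be computed, since $Pv=B\Delta u$ and $P^\perp v=-A^\top\Delta y$.

**Proposition 2** *Let $\mathcal F$ be any self-adjoint operator with spectrum in $[0,1]$. The singular values of $M=(I-\mathcal F)U+\mathcal FV$ lie in $[\rho,1]$. In particular, for $\rho>0$ the matrix $MW$ of (9) has condition number at most $\kappa_0/\rho$.*

***Proof*** One has

$$M=\frac{1+\rho}2I+\frac{1-\rho}2(I-2\mathcal F)(P-P^\perp),$$

and the product $(I-2\mathcal F)(P-P^\perp)$ has norm at most one. □

This product of reflections is familiar from Douglas–Rachford splitting [12].

## Technical Results

The first two lemmas are standard Newton estimates in the style of [16], in the form needed here.

**Lemma 1** *Let $\delta=\delta(X,S;\mu)<1$ and $\|X\|_2,\|S\|_2\le R$. Suppose that $\|E\|,\|F\|\le t\mu$ and $t':=Rt/(1-\delta)<1$. Then $X+E\succ0$ and*

$$\delta(X+E,S+F;\mu)\le t'+(1+t')(\delta+t').$$

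***Proof*** Put $\tilde E=Q_{X^{-1/2}}E$, $\tilde F=Q_{X^{1/2}}F/\mu$ and $G=Q_{X^{1/2}}S/\mu-e$. Using (2), both $\tilde E$ and $\tilde F$ have norm at most $t'$. By invariance, the new centrality measure is $\|\tilde E+Q_{(e+\tilde E)^{1/2}}(G+\tilde F)\|$. □

**Lemma 2** *Let $\rho\in[0,1]$ and $\delta=\delta(X,S;\mu)\le1/5$. Then (8) has a unique solution, and the full step gives centrality at most $\delta^2$. The $\rho$-plane through $(X,S)$ contains exactly one $\mu$-central pair $(X^\star,S^\star)$. It satisfies*

$$(1-2\delta)X\preceq X^\star\preceq(1+2\delta)X,\qquad\|X^\star-X\|\le2\delta\|X\|_2,$$

*and the same bounds hold for $S$.*

***Proof*** With $d=Q_{X^{-1/2}}Uv$ and $d'=Q_{X^{1/2}}Vv/\mu$, equation (8) reads

$$d+d'=e-Q_{X^{1/2}}S/\mu.$$

Since $\langle d,d'\rangle\ge0$, one has $\|d\|^2+\|d'\|^2\le\|d+d'\|^2$. This proves nonsingularity and gives $\|d\|,\|d'\|\le\delta$. The new pair is

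$$\big(Q_{X^{1/2}}(e+d),\ \mu Q_{X^{-1/2}}(e-d)\big),$$

whose centrality is $\|d^2\|\le\delta^2$.

Iterate this step, and put $t_j=\delta^{2^j}/(1-\delta^{2^j})$ for $j\ge0$. By (2), the $j$th step satisfies $\pm\Delta S_j\preceq t_jS_j$ and $\|\Delta S_j\|\le t_j\|S_j\|_2$. The same holds for $X$. Also,

$$\prod_j(1+t_j)\le\Big(1-\sum_j\delta^{2^j}\Big)^{-1}\le\Big(1-\frac54\delta\Big)^{-1}\le1+2\delta.$$

Consequently $\prod_j(1-t_j)\ge1-\sum_jt_j\ge1-2\delta$. Telescoping gives convergence to a $\mu$-central pair with the stated bounds.

For two central pairs in the plane, the left side of (4) is nonnegative. They therefore coincide. □

The analysis follows a family of paths near the central path. Let $\mathbb B=\{a\in\mathcal J:\|a\|\le\beta\}$.

**Lemma 3** *For $a\in\mathbb B$ and $0<\mu\le\mu_0$, there is a unique $z(a,\mu)$ such that the pair $(X,S)$ with coordinates $(z(a,\mu),\mu a)$ is $\mu$-central. It is continuous in $a$, and:*

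*(a) $0.9\,x(\mu)\preceq X\preceq1.1\,x(\mu)$, and likewise for $S$. In particular, $\|z(a,\mu)\|\le2\sqrt r$.*

*(b) $\|z(a,\mu)-z(0,\mu)\|\le6\|a\|$.*

*(c) If $\|z-z(a,\mu)\|\le\beta\mu$, the pair $(x,s)$ of $z$ has $\delta(x,s;\mu)\le1/20$. Moreover, $0.9\,x\preceq x(\mu)\preceq1.1\,x$, and likewise for $s$.*

***Proof*** Consider $(x(\mu)+\mu P^\perp a,\ s(\mu)+\mu Pa)$. Its components lie between $1-\beta$ and $1+\beta$ times those of $(x(\mu),s(\mu))$. By Lemma 1, its centrality is at most $2.01\|a\|$. Lemma 2 with $\rho=0$ gives existence, uniqueness and (a). It also bounds the displacement by $\sqrt2\cdot2\cdot2.01\cdot1.01\,\|a\|\le6\|a\|$, which is (b). Repeating the argument from the pair of another $a'\in\mathbb B$ gives continuity.

For (c), apply Lemma 1 to $(X,S)$ with $R=1.1$ and $t=2\beta$. This gives centrality at most $1.022^2-1<1/20$. Then apply Lemma 2 with $\rho=0$. □

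Thus $z(0,\cdot)$ is the central path, and $z(a,\cdot)$ follows the centers of problems whose data are perturbed by $\mu a$. The next lemma shows that these paths cover a fixed amount of displacement parallel to the optimal set, however small $\mu$ is. Put

$$\xi=\frac{\beta\varsigma^2}{32r^2}.$$

**Lemma 4** *If $\|z-z(0,\mu)\|\le\xi$, there is an $a\in\mathcal T$ with $\|a\|\le\beta/4$ and $\Pi z(a,\mu)=\Pi z$.*

***Proof*** The case $\mathcal T=\{0\}$ is trivial. Otherwise, take a nonzero $a\in\mathcal T\cap\mathbb B$, with central pair $(X,S)$. By (4),

$$h:=\langle a,z(0,\mu)-z(a,\mu)\rangle=\sum_i\frac{(t_i-1)^2}{t_i},$$

where $t_i\in[0.9,1.1]$ by Lemma 3(a). Both $|t_i-1|$ and $|t_i^{-1}-1|$ are thus at most $\sqrt{2h}$. It follows that

$$\pm(X-x(\mu))\preceq\sqrt{2h}\,x(\mu),\qquad\pm(S-s(\mu))\preceq\sqrt{2h}\,s(\mu).$$

By (6), every optimal pair $(x',s')$ then satisfies

$$|\langle X-x(\mu),s'\rangle+\langle S-s(\mu),x'\rangle|\le\sqrt{2h}\,r\mu.$$

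Apply this to the pairs of $z^*$ and $z^*+w$, where $w=\varsigma a/\|a\|$. The two expressions inside the absolute value differ by

$$\langle X-x(\mu),P^\perp w\rangle+\langle S-s(\mu),Pw\rangle=\mu\langle a,w\rangle=\mu\varsigma\|a\|.$$

Therefore $h\ge\varsigma^2\|a\|^2/(8r^2)$.

Now let $\Phi(a)=\Pi(z-z(a,\mu))$. For $a\in\mathcal T$ with $\|a\|=\beta/4$,

$$\langle a,\Phi(a)\rangle\ge h-\xi\|a\|\ge0.$$

By Brouwer's theorem, a continuous vector field with this boundary property has a zero in the ball. □

It remains to bound the displacement orthogonal to the optimal set. Define

$$D(\mu)=\sup_{a\in\mathbb B}\operatorname{dist}\big(z(a,\mu),z^*+\mathcal T\big),\qquad\phi(\mu)=\langle x(\mu),e-e_x\rangle+\langle s(\mu),e-e_s\rangle.$$

The function $\phi$ is positive, semialgebraic and tends to zero. Let $q>0$ be the exponent for which $\phi(\mu)/\mu^q$ has a finite positive limit.

**Lemma 5** *One has $D(\mu)\le(2\sqrt{\phi(\mu)}+\mu)/\tau$. If a strictly complementary solution exists, then $\phi(\mu)\le r\mu/\varsigma$. Otherwise $q\le1/2$.*

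***Proof*** Let $z=z(a,\mu)$, with central pair $(X,S)$. By (1) and Lemma 3(a),

$$\operatorname{dist}(X,\mathcal J_x)^2+\operatorname{dist}(S,\mathcal J_s)^2\le4\phi(\mu).$$

Also $P(z-z^*)=X-x^*-\mu P^\perp a$ and $P^\perp(z-z^*)=S-s^*-\mu Pa$. The first claim follows from (7).

Under strict complementarity, $s^*\succeq\varsigma(e-e_x)$ and $x^*\succeq\varsigma(e-e_s)$, so (6) gives the second claim.

Otherwise $f=e-e_x-e_s$ is a nonzero idempotent. Since $x(\mu)+s(\mu)\succeq2\sqrt\mu\,e$, one has $\phi(\mu)\ge\langle x(\mu)+s(\mu),f\rangle\ge2\sqrt\mu$. □

Under strict complementarity, the square root can be removed. For the central path of SDO, an $\mathcal O(\mu)$ estimate is due to Luo, Sturm and Zhang [13]. The version below is uniform in $a$ and has a polynomial constant. Put

$$\Gamma=\max\{2,\ r,\ 1/\varsigma,\ 1/\tau\}.$$

The notation $\alpha\lesssim\alpha'$ means $\alpha\le\Gamma^C\alpha'$ for an absolute constant $C$.

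**Lemma 6** *If a strictly complementary solution exists, then $D(\mu)\lesssim\mu$ and $\|z(0,\mu)-z^*\|\lesssim\mu$ for all $\mu\le\mu_0$.*

***Proof*** Both quantities are at most $4\sqrt r$, so it suffices to treat $\mu\le\Gamma^{-C}$ for a large absolute constant $C$.

Let $z=z(a,\mu)$, with central pair $(X,S)$. Let $\bar z$ be the projection of $z$ onto $z^*+\mathcal T$. The pair $(\bar x,\bar s)$ of $\bar z$ lies in $\mathcal J_x\times\mathcal J_s$. Put

$$v=z-\bar z,\qquad E=X-\bar x=Pv+\mu P^\perp a,\qquad F=S-\bar s=P^\perp v+\mu Pa.$$

By Lemma 5, all three have norm $\lesssim\sqrt\mu$.

Since $X\succeq0.9\,x^*/r$, one has $\bar x=Q_{e_x}(X-E)\succeq(0.9\,\varsigma/r-\|E\|)e_x$. The same argument applies to $\bar s$. For the stated range of $\mu$, the element $\bar w=\bar x+\bar s$ therefore satisfies

$$\frac{\varsigma}{2r}e\preceq\bar w\preceq2e.\tag{10}$$

As $\bar x\circ\bar s=0$ and $X\circ S=\mu e$,

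$$\bar s\circ E+\bar x\circ F=\mu e-E\circ F.\tag{11}$$

The elements $\bar x$ and $\bar s$ share a Jordan frame. Hence $\mathcal G=L(\bar w)^{-1}L(\bar x)$ is self-adjoint, equals the identity on $\mathcal J_x$, and vanishes on $\mathcal J_s$. On the remaining Peirce space $\mathcal J_{1/2}$, its eigenvalues are $\bar x_i/(\bar x_i+\bar s_j)$. By (10), these lie in $[\varsigma/(8r),\,1-\varsigma/(8r)]$.

Let

$$f=(I-\mathcal G)Pv+\mathcal GP^\perp v=L(\bar w)^{-1}(\bar s\circ Pv+\bar x\circ P^\perp v).$$

Equations (10) and (11) give $\|f\|\lesssim\mu$, and Proposition 2 with $\rho=0$ gives $\|f\|\le\|v\|$. With $t=Pv-P^\perp v$,

$$Pv=f+\mathcal Gt,\qquad P^\perp v=f-(I-\mathcal G)t.\tag{12}$$

These two vectors are orthogonal, and $\|t\|=\|v\|$. Consequently,

$$\langle\mathcal Gt,(I-\mathcal G)t\rangle=\|f\|^2+\langle f,(2\mathcal G-I)t\rangle\le2\|f\|\,\|v\|.$$

The component $t_{1/2}$ of $t$ in $\mathcal J_{1/2}$ thus satisfies $\|t_{1/2}\|^2\lesssim\mu\|v\|$. By (12), each distance on the right side of (7) is at most $\|f\|+\|t_{1/2}\|$. Since $v\perp\mathcal T$, it follows that

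$$\|v\|\lesssim\mu+\sqrt{\mu\|v\|}.$$

Hence $\|v\|\lesssim\mu$, which is the first claim.

For the second claim, take $a=0$. Now $\|E\circ F\|\lesssim\mu^2$, so (11) gives $\|f-\mu\bar w^{-1}\|\lesssim\mu^2$. For $w\in\mathcal L\cap\mathcal J_x$ one has $\langle f,w\rangle=\langle P^\perp v,w\rangle=0$, and similarly for $w\in\mathcal L^\perp\cap\mathcal J_s$. Thus $\Pi f=0$ and $\|\Pi\bar w^{-1}\|\lesssim\mu$. Letting $\mu\to0$ shows that $\Pi(w^*)^{-1}=0$, where $w^*=x^*+s^*$.

The difference $\bar w-w^*=\bar z-z^*$ lies in $\mathcal T$. For $w$ on the segment from $w^*$ to $\bar w$, the eigenvalues of $Q_w^{-1}$ are at least $1/4$. Therefore

$$\tfrac14\|\bar z-z^*\|^2\le\langle(w^*)^{-1}-\bar w^{-1},\bar w-w^*\rangle\le\|\Pi\bar w^{-1}\|\,\|\bar z-z^*\|.$$

So $\|\bar z-z^*\|\lesssim\mu$. Together with $\|v\|\lesssim\mu$, this proves the second claim. □

## A Proximal QIPM for Optimization over Symmetric Cones

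Each iteration of Algorithm 1 approximates the $\mu_{k+1}$-central pair in the $\rho$-plane through the current iterate. It then keeps the part of the step that preserves the linear constraints. The discarded part has norm $\rho\|v\|$, and a test checks that it is small.

---

**Algorithm 1** Proximal inexact-feasible QIPM

Choose $\rho\in(0,1]$ and $0<\epsilon<\min\{\mu_0,1/10\}$. Let $N$ be the first index with $\mu_N\le\epsilon$.

Set $\eta=\beta\mu_N/(8N)$ and $(x,s)=(x(\mu_0),s(\mu_0))$.

**for** $k=0,\dots,N-1$:

1. Set $v=0$.
2. While $\delta(x+Uv,s+Vv;\mu_{k+1})>\eta/10$, solve (9) at this pair with $\mu=\mu_{k+1}$, to residual norm at most $\rho\eta\mu_N/1000$, and add $B\Delta u-A^\top\Delta y$ to $v$.
3. If $\rho\|v\|>\frac34\beta\mu_{k+1}$, stop and report failure.
4. Set $x\leftarrow x+Pv$ and $s\leftarrow s+P^\perp v$, and add the accumulated $\Delta y$ to $y$.

---

The algorithm *succeeds* if it completes all $N$ iterations. Note that $N\le1+10\sqrt r\log(1/\epsilon)$.

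### Convergence

Suppose that the pair of $z$ has centrality at most $1/5$ for the parameter $\mu$. By Lemma 2, there is a unique $z^+=\mathcal R_\mu(z)$ such that $(z^+,\rho(z^+-z))$ is $\mu$-central. The map $\mathcal R_\mu$ fixes $z(0,\mu)$. It is also nonexpansive, since (4) applied to two inputs gives $\|\Delta z^+\|^2\le\langle\Delta z^+,\Delta z\rangle$.

Define an exact sequence by $z_0=z(0,\mu_0)$, $a_0=0$ and

$$z_{k+1}=\mathcal R_{\mu_{k+1}}(z_k),\qquad a_{k+1}=\frac{\rho(z_{k+1}-z_k)}{\mu_{k+1}}.$$

The step is defined whenever $a_k\in\mathbb B$. Indeed, then $z_k=z(a_k,\mu_k)$, so Lemma 3(c) applies, and

$$\delta(x,s;\mu_k)\le\frac1{20}\quad\Longrightarrow\quad\delta(x,s;\mu_{k+1})\le\frac{1/20+\theta\sqrt r}{\sigma}\le\frac16.\tag{13}$$

The next lemma reduces the inexact algorithm to this sequence.

**Lemma 7** *Every accepted iterate of Algorithm 1 is strictly feasible and has centrality at most $1/20$. Each iteration solves $\mathcal O(\log\log(r/\epsilon))$ linear systems. If $\|a_k\|\le\beta/2$ for all $k\le N$, the algorithm succeeds.*

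***Proof*** Let $\hat z_k$ be the coordinate of the $k$th accepted iterate. The induction hypothesis is that $a_k\in\mathbb B$ and $\|\hat z_k-z_k\|\le k\eta$. Since $k\eta\le\beta\mu_k$, Lemma 3(c) gives the feasibility and centrality claims.

By (13), Step 2 starts with centrality at most $1/6$. By Lemma 2, the components of the central pair in its $\rho$-plane have spectral norm at most $(4/3)/0.9<1.5$. By the same lemma, every pair in that plane with centrality at most $1/5$ has spectral norms at most $2.5$.

Proposition 2 bounds the error in each increment of $v$ by $\eta\mu_N/1000$. Lemmas 1 and 2 then give

$$\delta^+\le\delta^2+\eta/100.$$

Hence $\delta^+\le2\delta^2$ until $\delta^2<\eta/100$, after which at most one more step is needed. The number of steps is $\mathcal O(\log\log(1/\eta))=\mathcal O(\log\log(r/\epsilon))$.

On exit, Lemma 2 gives

$$\|\hat z_k+v-\mathcal R_{\mu_{k+1}}(\hat z_k)\|\le\sqrt2\cdot2\cdot2.5\cdot\eta/10<\eta.$$

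By nonexpansiveness, $\|\hat z_k+v-z_{k+1}\|\le(k+1)\eta$. Therefore

$$\|\rho v/\mu_{k+1}-a_{k+1}\|\le2N\eta/\mu_N=\beta/4.$$

If the test in Step 3 passes, then $a_{k+1}\in\mathbb B$, which completes the induction. If $\|a_{k+1}\|\le\beta/2$, the test passes. □

The main estimate compares one step with any of the paths $z(a,\cdot)$.

**Lemma 8** *If $a_k\in\mathbb B$, then for every $a\in\mathbb B$,*

$$\|a_{k+1}\|^2\le\|a\|^2+\frac{\rho^2}{\mu_{k+1}^2}\|z(a,\mu_{k+1})-z_k\|^2.$$

***Proof*** Put $a'=\rho(z(a,\mu_{k+1})-z_k)/\mu_{k+1}$. Then

$$z_{k+1}-z(a,\mu_{k+1})=\frac{\mu_{k+1}}\rho(a_{k+1}-a').$$

By (4), $\langle a_{k+1}-a',a_{k+1}-a\rangle\le0$. Hence

$$\|a\|^2+\|a'\|^2-\|a_{k+1}\|^2=\|a_{k+1}-a-a'\|^2-2\langle a_{k+1}-a',a_{k+1}-a\rangle\ge0.\qquad\square$$

Define the speed of the nearby paths over one step by

$$\chi(\mu)=\sup_{a\in\mathbb B}\frac{\|z(a,\mu)-z(a,\sigma\mu)\|}{\mu-\sigma\mu}.$$

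**Theorem 1** *Algorithm 1 succeeds if*

$$\rho^2\sum_{k<N}\chi(\mu_k)^2\le\frac r{500}.$$

*In particular, it succeeds with*

$$1/\rho=\mathcal O\Big(1+r^{-1/4}\sqrt{\log(1/\epsilon)}\,\max_{k<N}\chi(\mu_k)\Big),$$

*where the implied constant is absolute.*

***Proof*** Apply Lemma 8 with $a=a_k$. Since $z_k=z(a_k,\mu_k)$ and $(\theta/\sigma)^2\le1/(81r)$,

$$\|a_{k+1}\|^2\le\|a_k\|^2+\frac{\rho^2\chi(\mu_k)^2}{81r}.$$

By induction, $\|a_k\|^2\le1/40500<\beta^2/4$ for all $k\le N$. Lemma 7 applies. □

### Choosing the Regularization

The sum in Theorem 1 can grow with $N$ even when the speed is bounded. Lemma 4 removes this accumulation by allowing a new comparison path in each iteration. Put

$$\ell_j=\sum_{k\ge j}\|z(0,\mu_k)-z(0,\mu_{k+1})\|.$$

The central path has finite length, so there is a first index $j$ with $\ell_j\le\xi/2$. Let $\rho_0=\xi\mu_j/(50\sqrt r)$ if $j>0$, and let $\rho_0=1$ if $j=0$. This number does not depend on $\epsilon$.

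**Theorem 2** *Algorithm 1 succeeds if $\rho\le\rho_0$ and $\rho D(\mu_k)\le\mu_k/1000$ for all $k\le N$.*

***Proof*** By Lemma 7, it suffices to prove $\|a_k\|\le\beta/2$ for $k\le N$ by induction.

For $k<j$, Lemma 8 with $a=0$ and Lemma 3(a) give

$$\|a_{k+1}\|\le4\sqrt r\,\rho/\mu_j\le\xi/12\le\beta/2.$$

This settles the case $N\le j$. Otherwise, Lemma 3(b) gives $\|z_j-z(0,\mu_j)\|\le\xi/2$, which also holds when $j=0$.

Now let $j\le k<N$. Each map $\mathcal R_{\mu_i}$ is nonexpansive and fixes $z(0,\mu_i)$. Repeated use of the triangle inequality gives

$$\|z_k-z(0,\mu_{k+1})\|\le\xi/2+\ell_j\le\xi.$$

By Lemma 4, there is an $a$ with $\|a\|\le\beta/4$ such that $z(a,\mu_{k+1})-z_k$ is orthogonal to $\mathcal T$. Its norm is therefore at most $D(\mu_{k+1})+D(\mu_k)$. Lemma 8 now yields

$$\|a_{k+1}\|\le\frac\beta4+\frac{1+1/\sigma}{1000}\le\frac\beta2.\qquad\square$$

**Theorem 3** *Let (P) and (D) be strictly feasible and normalized as in (5).*

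*(a) There is an absolute constant $C$ with the following property. If a strictly complementary solution exists, Algorithm 1 succeeds for every $\rho\le\Gamma^{-C}$ and every admissible $\epsilon$.*

*(b) If none exists, then $q\in(0,1/2]$, and there are instance-dependent constants $C_1,C_2>0$ such that, for all sufficiently small $\epsilon$, the algorithm succeeds when $\rho\le C_1\epsilon^{1-q/2}$ and fails when $\rho>C_2\epsilon^{1-q}$.*

*In particular, a single $\rho>0$ makes Algorithm 1 succeed at every accuracy if and only if a strictly complementary solution exists.*

***Proof*** (a) Lemma 6 gives $D(\mu)\lesssim\mu$ and $\ell_i\lesssim\sum_{k\ge i}\mu_k=\mu_i/\theta$. If $j>0$, then $\ell_{j-1}>\xi/2$, so $1/\mu_j\lesssim1$. Thus $1/\rho_0\lesssim1$ in either case, and Theorem 2 applies.

(b) Lemma 5 gives $q\le1/2$ and $D(\mu)/\mu=\mathcal O(\mu^{q/2-1})$. Since $\mu_N>\sigma\epsilon$, Theorem 2 proves the first assertion.

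For the second, suppose that the algorithm succeeds. Let $\phi_k$ be the value of $\langle x,e-e_x\rangle+\langle s,e-e_s\rangle$ at its $k$th iterate. Lemmas 7 and 2 give

$$\phi(\mu_k)/1.1\le\phi_k\le\phi(\mu_k)/0.9.$$

Fix an integer $i$ with $\sigma^{-iq}\ge3$. For small $\epsilon$, one has $\phi(\mu_{N-i})\ge2\phi(\mu_N)$, and hence

$$\phi_{N-i}-\phi_N\ge\tfrac12\phi(\mu_N).$$

A step $v$ changes $\phi_k$ by at most $\sqrt{2r}\,\|v\|$. By Step 3, each of the last $i$ steps has norm at most $\beta\sigma^{-i}\mu_N/\rho$. Therefore

$$\rho\le2\sqrt{2r}\,i\beta\sigma^{-i}\frac{\mu_N}{\phi(\mu_N)}=\mathcal O(\epsilon^{1-q}).\qquad\square$$

### Running Time Analysis

None of $\chi$, $\Gamma$ and $q$ needs to be known. Algorithm 1 can be run with $\rho=1,1/2,1/4,\dots$ until it succeeds.

**Corollary 1** *Let $\rho_*\in(0,1]$ satisfy the hypothesis of Theorem 1 or Theorem 2. The halving procedure returns a strictly feasible pair with $\langle x,s\rangle\le1.05\,r\epsilon$. It solves*

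$$\mathcal O\big(\sqrt r\,\log(1/\epsilon)\,\log\log(r/\epsilon)\,\log(2/\rho_*)\big)$$

*linear systems of order $n$, each with condition number at most $2\kappa_0/\rho_*$.*

*With the solver cost quoted in [4], this takes $\widetilde{\mathcal O}(\sqrt r\,n\kappa_0/\rho_*)$ QRAM accesses. With that of [2], it takes $\widetilde{\mathcal O}(\sqrt r\,n^{3/2}(\kappa_0/\rho_*)^2)$. If a strictly complementary solution exists, one may take $1/\rho_*=\Gamma^C$, and both bounds are polylogarithmic in $1/\epsilon$.*

***Proof*** The hypotheses of Theorems 1 and 2 remain valid when $\rho$ decreases. The procedure therefore stops with $\rho>\rho_*/2$. Lemma 7 bounds the number of systems in each run and gives $\langle x,s\rangle\le(r+\sqrt r/20)\mu_N$. Proposition 2 bounds the condition numbers.

By (2), the right side of (9) has norm at most $\delta\|S\|_2/(1-\delta)<1$. The required precision is thus inverse polynomial in $r$, $1/\epsilon$ and $1/\rho_*$, and it enters the solver cost only polylogarithmically. Making all quantum calls succeed with high probability adds another polylogarithmic factor. □

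Each system can be formed with a constant number of classical $n\times n$ matrix multiplications and inversions, the same order of work as an iteration of [4]. The improvement is in the quantum cost. No end-to-end speedup over classical direct methods is claimed.

## Conclusion

An inexact-feasible method can replace the condition number of its Newton system by a measure of how fast nearby central paths move. When the optimal solution is not unique, the Nesterov–Todd OSS has condition number $\Omega(1/\epsilon)$. The proximal OSS improves on this by a positive power of $\epsilon$ on every such strictly feasible instance. Under strict complementarity, its condition number stays bounded.

Two gaps remain when strict complementarity fails. The exponents $1-q/2$ and $1-q$ in Theorem 3(b) do not match. Also, the lower bound there concerns only the parameter $\rho$ of Algorithm 1. It does not rule out bounded condition numbers on particular instances or for other methods.
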